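# Additive sharing with one floating-point number per party: sharp thresholds at 2t+2 and 3t+1

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive sharing hides a number by giving each of $n$ parties a share, with the shares summing to the number. When every share is one floating-point number, the usual schemes leak an amount of information that is a power of the machine precision. We determine when this is unavoidable against a fixed number $t$ of colluding parties. With $n\le 2t+1$, it is unavoidable at any accuracy of $1/4$ or better for data in $[-1,1]$, however wide the range of exponents. With $n\ge 2t+2$ and significands of $O(b)$ bits, the sum can be accurate to $b$ bits while the leakage decays as a power of the overflow threshold, vanishing if exponents are unbounded. If the sum must equal $b$-bit fixed-point data exactly, where $2^b>t$, then the same transition occurs at $n=3t+1$. For $t=1$ we give a short explicit scheme: four IEEE double-precision numbers sum exactly to a 52-bit secret, and each leaks less than $10^{-615}$ bits. This is optimal for four parties up to a constant factor, whereas three parties must leak more than $10^{-68}$ bits. The constructions concern the distribution of shares and do not include a protocol for multiplication.

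## 1 Introduction

Secret sharing modulo an integer is perfectly private, but most numerical software works with floating-point numbers. Guo, Hannun, Knott, van der Maaten, Tygert, and Zhu [1] therefore proposed floating-point shares whose ordinary sum is the secret. Their shares contain random masks. Larger masks leak less information and cause more roundoff, and in double precision their analysis balances the two at about $10^{-5}$. Later schemes use Gaussian masks [2, 3], and sharing over the integers uses long random masks [4]. In all of these, the leakage falls as a power of the size of the masks, which the length of the significand limits.

The present paper asks how little can leak under any distribution of shares, provided that each party holds one floating-point number and the shares sum to the secret. With few parties, the machine precision does limit privacy. With enough parties, the overflow threshold takes its place. The difference is large, since each extra bit of significand halves the machine precision, while each extra bit of exponent squares the overflow threshold. Against $t$ colluders, the transition occurs at $2t+2$ parties for approximate sums and at $3t+1$ parties for exact sums. In particular, a bare honest majority does not suffice.

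The closest earlier work is in probability. Simons [5] showed that the marginal distributions determine the expectation of a sum of two random variables, but not of three. Chen and Shepp [6] and Puccetti, Rigo, Wang, and Wang [7] constructed random vectors with the same one-dimensional marginals and different constant sums. Whitmeyer [8] used stable laws to match marginals of higher dimension. Apart from Example 2.6 of [7], the basic examples there have continuous distributions. That example consists of three signed powers of two whose sum is 0 or 1, and we borrow its device of doubling a value while halving its probability. It relies on one of the two sums being 0, since huge floating-point numbers cannot have a small nonzero sum. Our contributions are the lower bounds, and the constructions that keep all significands short for many secrets and any $t$.

As in [1], the parties are honest but curious. Our constructions tolerate only a minority of colluders, whereas [1] aims to tolerate all parties but one; the lower bounds show that this restriction is necessary. All bounds concern the actual discrete shares, so they include any leakage through low-order bits of the kind found by Mironov [9].

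The lower bounds apply to every protocol that stores data in this form. The constructions cover only distributing and reconstructing data. Parties wishing to add shares of different secrets must accumulate them exactly, and we make no claim about Beaver multiplication. The scheme for $t=1$ is explicit. For general $t$ we prove existence, without computing the constants.

Section 2 defines the model and describes the schemes. Section 3 states the bounds on leakage, which Appendices A–D prove. Section 4 evaluates the bounds for the IEEE formats.

Throughout, $t\ge1$ and $p\ge4$ are integers, and information is measured in bits.

## 2 Additive sharing

A *floating-point number* is a number $m2^e$, with $m$ and $e$ integers, such that $|m|<2^p$ and $|m2^e|\le\Omega$. Here $p$ is the length of the significand, $\varepsilon=2^{-p}$ is the machine precision, and $\Omega\in[2^p,\infty]$ is the overflow threshold. We ignore underflow. This only strengthens the lower bounds, and our constructions use only multiples of $\varepsilon$. For every floating-point number $a$ and every power of two $L$,
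$$|a|\ge 2^pL\quad\text{implies that $a$ is a multiple of $L$.}\tag{1}$$

A *sharing* of a set of secrets in $[-1,1]$, with *accuracy* $\eta$, assigns to each secret $x$ a random vector $(A_1,\dots,A_n)$ of floating-point numbers such that
$$|A_1+\dots+A_n-x|\le\eta\quad\text{with probability 1.}$$
The sharing is *exact* if $\eta=0$. Its *leakage to $t$ parties* is the supremum of the mutual information $I(X;(A_i)_{i\in S})$ over all distributions of the secret $X$ and all sets $S$ of at most $t$ parties.

### 2.1 Four-party sharing

Let $N=2^p$, and suppose that $\Omega=2^{J+2}N$ for a positive integer $J$. The secret $x$ is a multiple of $4/N$ in $[-1,1)$. Draw four independent random variables:

- $U$, uniform over the multiples of $4/N$ in $[0,4)$;
- $W$, uniform over $\{0,4,\dots,4(N-1)\}$;
- $V$, equal to $2^{j+2}N$ with probability $2^{-j-1}$ for $0\le j<J$, and to $0$ otherwise;
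- $B$, equal to $1$ with probability $w=(x+3)/4$, and to $0$ otherwise.

Read four numbers from Table 1 and distribute them in a uniformly random order, as [1] does for several parties.

| line | condition | shares |
|---|---|---|
| 1 | $x+3<U$ | $U,\ x-U+4,\ W,\ -W-4$ |
| 2 | $2<U\le x+3$ | $U,\ x-U,\ W,\ -W$ |
| 3 | $1<U\le2$ | $U,\ x-U,\ \Omega,\ -\Omega$ |
| 4 | $0<U\le1$ | $U,\ x-U,\ 0,\ 0$ |
| 5 | $U=0,\ B=1$ | $x,\ -V,\ -V,\ 2V$ |
| 6 | $U=0,\ B=0$ | $x,\ -2V,\ 2V,\ 0$ |

*Table 1: Shares of $x$ for four parties*

Line 1 makes the frequency of the value $-4N$ depend on $x$. Lines 5 and 6 cancel that dependence by passing it along the powers of two until it reaches $-\Omega$. Lines 3 and 4 hide what remains.

### 2.2 Several-party sharing

For general $t$, the shares consist of a core, which sums to the secret, and some clusters, each of which sums to zero. The entries of a cluster are short integers times a common power of two, which is occasionally enormous.

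We first allow negative probabilities. A product of $m$ factors (cores or clusters) can then be imitated, as far as any $t$ parties can tell, using only $2t+m$ shares. Approximate sums need two factors, and exact sums need $t+1$. An induction on $t$ then removes the negative probabilities without adding parties.

## 3 Information leakage

The following theorem, proven in Appendix A, analyzes Table 1.

**Theorem 1.** *Suppose that $\Omega\ge2^{p+3}$ is a power of two. Then Subsection 2.1 defines an exact sharing of the multiples of $2^{2-p}$ in $[-1,1)$ among four parties, whose leakage to one party is less than $3/\Omega^2$. Adding the shares in order of decreasing magnitude incurs no roundoff.*

The following theorem, proven in Appendix B, treats any number of colluders.

**Theorem 2.** *For every $t$ there is a constant $C$ such that the following sharings exist whenever $b$ is a positive integer and $p\ge Cb$:*

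*(a) for $n\ge2t+2$, a sharing of $[-1,1]$ with accuracy $2^{-b}$;*

*(b) for $n\ge3t+1$, an exact sharing of the multiples of $2^{-b}$ in $[-1,1]$.*

*In both cases the leakage to $t$ parties is at most $\Omega^{-1/3}$. In particular, it is zero if $\Omega=\infty$.*

The next theorem, proven in Appendix C, shows that Theorem 1 is optimal up to a constant factor and that three parties cannot match it when $\Omega$ is large.

**Theorem 3.** *Consider a sharing among $n$ parties, with accuracy $1/4$, of a set containing $\pm3/4$. Its leakage to one party is at least $1/(8n^2\Omega^2)$. If $n\le3$, then the leakage is also at least $2^{-13}\varepsilon^4$, even when $\Omega=\infty$.*

The next theorem, proven in Appendix D, shows that neither part of Theorem 2 can spare a party.

**Theorem 4.** *For every $t$ there is a constant $C$ such that, for all $p$ and $\Omega$, each of the following leaks at least $\varepsilon^C$ to $t$ parties:*

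*(a) any sharing among $n\le2t+1$ parties, with accuracy $1/4$, of a set containing $\pm3/4$;*

*(b) any exact sharing among $n\le3t$ parties of a set containing $h,2h,\dots,(t+1)h$, where $h$ is a power of two.*

Combining Theorems 2 and 4 gives the two thresholds.

**Corollary 5.** *Suppose that $\Omega=\infty$, that $2^b\ge\max(4,t+1)$, and that $p\ge Cb$, with $C$ from Theorem 2. A sharing of $[-1,1]$ with accuracy $2^{-b}$ and no leakage to $t$ parties exists if and only if $n\ge2t+2$. An exact sharing of the multiples of $2^{-b}$ in $[-1,1]$ with no leakage to $t$ parties exists if and only if $n\ge3t+1$.*

## 4 Numerical examples

Table 2 evaluates Theorems 1 and 3 for the IEEE binary formats, taking $\Omega$ to be the largest representable power of two.

| format | $p$ | $\Omega$ | any three-party sharing as in Theorem 3 | Table 1 |
|---|---|---|---|---|
| single | 24 | $2^{127}$ | $>10^{-33}$ | $<10^{-75}$ |
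| double | 53 | $2^{1023}$ | $>10^{-68}$ | $<10^{-615}$ |
| quadruple | 113 | $2^{16383}$ | $>10^{-140}$ | $<10^{-9863}$ |

*Table 2: Proven bounds on the leakage to one party, in bits per secret*

The first bound of Theorem 3 uses only the magnitudes of the shares. Four signed 64-bit fixed-point shares, summed without wraparound to the same accuracy, must therefore leak at least $2^{-133}$ bits. Four double-precision shares occupy the same space and leak less than $2^{-2044}$ bits.

## Appendix A. Proof of Theorem 1

Every line of Table 1 sums to $x$. Every entry is a multiple of $4/N$ of magnitude below $4$, a multiple of $4$ of magnitude at most $4N$, or a signed power of two of magnitude at most $\Omega$. Hence every entry is a floating-point number. In order of decreasing magnitude, the partial sums in line 1 pass through $-4$, $U-4$, and $x$, all of which are representable. In the other lines, the large entries cancel exactly before the others are added.

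We now compute the expected number of shares equal to each nonzero value. Write $\delta_g$ for a unit mass at $g$.

Both $U$ and the residue of $x-U$ modulo $4$ in $[-3,1)$ are uniform on their grids. When $U=0$ they equal $0$ and $x$, so they also account for the entry $x$ in lines 5 and 6. Their contribution does not depend on $x$. Neither does that of the remaining entries of lines 3 and 4.

Lines 1 and 2 have a total probability independent of $x$. Line 1 has probability $1-1/N-w$, and replacing $-W$ by $-W-4$ adds $\delta_{-4N}/N$ on the nonzero values. These lines thus contribute a constant minus $(w/N)\delta_{-4N}$.

Lines 5 and 6 contribute a constant plus
$$\frac wN\sum_{j=0}^{J-1}2^{-j-1}\bigl(2\delta_{-2^{j+2}N}-\delta_{-2^{j+3}N}\bigr)=\frac wN\,\delta_{-4N}-\frac{x+3}{\Omega}\,\delta_{-\Omega}.$$

The terms at $-4N$ cancel. Dividing by four, and recovering the mass at $0$ from the total mass, shows that each party's share has distribution
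$$P_x=P_0+\frac{x}{4\Omega}(\delta_0-\delta_{-\Omega}).$$
Lines 3 and 4 give $P_0(-\Omega)\ge1/16$ and $P_0(0)\ge1/8$. The mutual information is at most the largest relative entropy of $P_x$ from $P_0$, and relative entropy is at most $\log_2e$ times the $\chi^2$ divergence. The leakage is therefore at most
$$\frac{(16+8)\log_2e}{16\,\Omega^2}<\frac3{\Omega^2}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

### B.1 Notation

We work with integer shares and rescale at the end. The secrets are the integers $x$ with $|x|\le M$, where $M\ge2$. The *admissible sums* for $x$ are $x,x+1,\dots,x+k$. There are two cases:

- the *approximate case*, where $k\ge t$ and $n_r=2r+2$;
- the *exact case*, where $k=0$ and $n_r=3r+1$.

Put $n=n_t$. In both cases,
$$n\ge2t+2,\qquad n_r+2(t-r)\le n\quad(1\le r\le t).\tag{2}$$
A quantity is *bounded* if it is at most a constant depending only on $t$ and $k$, and *moderate* if it is at most a bounded power of $M$.

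**Series.** Represent a multiset of integers as a monomial $c=\langle g_1\rangle\cdots\langle g_d\rangle$ in commuting symbols, with $\langle0\rangle=1$. Its *degree* is the number of nonzero entries, its *sum* is $\sum g_i$, and its *height* is $\operatorname{ht}c=\max|g_i|$. It is *balanced* if its sum is $0$.

A *series* is a real linear combination $f=\sum f_c\,c$ of monomials of bounded degree, with $\|f\|=\sum|f_c|$ finite. We also use
$$\|f\|_*=\sum|f_c|\,(1+\operatorname{ht}c)^{1/2}.$$
Both norms are submultiplicative. Inequalities and absolute values are taken coefficientwise.

Put $y_g=\langle g\rangle-1$, and expand $f$ in the variables $y_g$, $g\neq0$. We say that $f$ has *order at least $r$* if this expansion has no terms of degree below $r$. Orders add under multiplication. Write $f\sim_rf'$ if $f-f'$ has order at least $r+1$. Let $Tf$ be the part of the expansion of degree at most $t$, and let $\|Tf\|$ be the sum of the absolute values of its coefficients in the $y_g$. Then $\|Tf\|$ is at most a bounded multiple of $\|f\|$.

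**Series and marginals.** A finite signed measure $\rho$ on $\mathbb Z^n$ gives the series $\sum_a\rho(a)\langle a_1\rangle\cdots\langle a_n\rangle$, which we also call $\rho$. We have
$$T\rho=\sum_{|S|\le t}\sum_a\rho(a)\prod_{i\in S}y_{a_i}.$$
Thus $T\rho$ is a linear function, of bounded norm, of the $t$-dimensional marginals of $\rho$.

Conversely, a series $f$ of degree at most $n$ gives a permutation-invariant measure, by padding each monomial with zeros and ordering it at random. The event that $j\le t$ given coordinates take given nonzero values $g_1,\dots,g_j$ has mass
$$\frac{(n-j)!}{n!}\,\partial_{y_{g_1}}\cdots\partial_{y_{g_j}}f\,\Big|_{y=0}.$$
Events involving zeros follow by inclusion and exclusion. Hence $Tf$ determines all $t$-dimensional marginals of this measure.

**Tame families.** A monomial has *width at most $B$* if it factors as $u\,v_1\cdots v_m$, where:

- the *core* $u$ has height at most $B$;
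- each *cluster* $v_i\ne1$ is balanced, and its entries have the form $2^{j_i}g$, with $g$ an integer, $|g|\le B$, and a common $j_i\ge0$.

A series is *tame* if its monomials have uniformly moderate width and its norm $\|\cdot\|_*$ is moderate.

A *family* $f=(f_x)$ has, for each secret $x$, a series $f_x$ of degree at most $n$ whose monomials have admissible sums for $x$. Norms of families are summed over $x$. The family is *$r$-private* if $f_x\sim_rf_0$ for all $x$, and *private* if it is $t$-private. The family
$$\mu^{(0)}_x=\langle x\rangle+\langle x+1\rangle+\dots+\langle x+k\rangle$$
is $0$-private and has degree at most $1$. Our goal is the following.

**Proposition 6.** *There are tame families $\mu^{(0)}\le\mu^{(1)}\le\dots\le\mu^{(t)}$ such that $\mu^{(r)}$ is $r$-private and has degree at most $n_r$ for $1\le r\le t$.*

### B.2 Shortening monomials

Write a monomial as a product of $d\ge2h$ symbols, some of which may be $\langle0\rangle$, say $c=c_0\prod_{i=1}^h\langle a_i\rangle\langle b_i\rangle$. For any integer $s$, the series
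$$c_0\prod_{i=1}^h\Bigl(\langle a_i\rangle\langle b_i\rangle-\langle a_i+b_i-s\rangle\langle s\rangle\Bigr)=c-c'\tag{3}$$
has order at least $h$. Here $c'$ is a signed sum of $2^h-1$ products of $d$ symbols. Each product has the same sum as $c$ and has $\langle s\rangle$ among its symbols.

With $s=0$ and $h=r+1$, this lowers the degree of any monomial of degree at least $2r+2$, up to $\sim_r$. Repeating and extending linearly gives a map $R_r$ such that $R_rf\sim_rf$ and $R_rf$ has degree at most $2r+1$. This map preserves sums, forms new entries only by adding old ones, and increases either norm by at most a bounded factor.

Put $f^{[r]}=R_rf-R_{r-1}f$, with $R_{-1}=0$. Then $f^{[r]}$ has order at least $r$ and degree at most $2r+1$. Consequently,
$$f_1\cdots f_m\ \sim_t\sum_{r_1+\dots+r_m\le t}f_1^{[r_1]}\cdots f_m^{[r_m]},\quad\text{which has degree at most }2t+m.\tag{4}$$

For balanced monomials of odd degree we need one more order than (3) provides. Let $\bar v$ denote $v$ with all entries negated.

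**Lemma 7.** *Let $v$ be a balanced monomial of degree $d$, where $2\le d\le n$. There is a series*
$$K_v=v+\bar v-v'$$
*of order at least $\lceil d/2\rceil$, in which $v'$ is a signed sum of a bounded number of balanced monomials of degree less than $d$. Their entries are linear combinations of the entries of $v$ with bounded integer coefficients.*

*Proof.* For even $d$, apply (3) with $s=0$ to $v$ and to $\bar v$.

Let $d=2h+1$. Write $\equiv$ for equality modulo balanced monomials of degree at most $2h$ and series of order at least $h+1$. For $w\in\mathbb Z^{2h}$, put
$$F(w)=\langle w_1\rangle\cdots\langle w_{2h}\rangle\,\langle-w_1-\dots-w_{2h}\rangle.$$
Applying (3) with $s=0$ and keeping the terms of lowest order gives
$$F(w)\equiv\prod_{i=1}^h\bigl(y_{w_{2i-1}}+y_{w_{2i}}-y_{w_{2i-1}+w_{2i}}\bigr).\tag{5}$$
Write $w'=(w_1,\dots,w_{2h-1})$ and define
$$G(q;w)=F(w',q+w_{2h})-F(w',q).$$
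This is symmetric in the entries of $w'$. By (5), with $a=w_{2h-1}$ and $b=w_{2h}$, it is congruent to the product of the first $h-1$ factors of (5) and
$$y_{q+a}+y_{q+b}-y_q-y_{q+a+b},$$
which is symmetric in $a$ and $b$. So $G(q;w)$ is symmetric in all entries of $w$, up to $\equiv$.

The definition gives $G(q+w_{2h};w',-w_{2h})=-G(q;w)$. Negating the $2h$ entries in turn therefore yields
$$G\Bigl(q+\sum w_i;\,-w\Bigr)\equiv G(q;w).$$
Choose $w$ with $F(w)=v$, and take $q=-\sum w_i$. The left-hand side is $\bar v-F(-w',0)$, and the right-hand side is $F(w',q+w_{2h})-v$. Each of these two values of $F$ has a zero entry. Hence $v+\bar v\equiv0$.

This derivation uses (5) a bounded number of times, always at bounded integer combinations of the entries of $v$. That proves the remaining assertions. $\blacksquare$

### B.3 Sharing with negative probabilities

**Lemma 8.** *Let $f$ be a series of moderate height and norm, and let $x$ be a secret. There is a tame series $\sigma\sim_tf$, of degree at most $n$ and with admissible sums for $x$, such that $\|\sigma\|\le C\|Tf\|$. The constant $C$ is bounded and does not depend on the height of $f$.*

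*Proof.* By linearity, it suffices to treat $f=y_{g_1}\cdots y_{g_m}$, with $m\le t$ and moderate $|g_i|$.

For a monomial $c$, put $\operatorname{Log}c=\sum_{i=1}^t(-1)^{i-1}(c-1)^i/i$, and let $\ell_g=\operatorname{Log}\langle g\rangle$. The formal identities for logarithms and exponentials hold up to $\sim_t$. In particular,
$$D(a,b):=\operatorname{Log}\bigl(\langle a\rangle\langle b\rangle\langle-a-b\rangle\bigr)-\operatorname{Log}\bigl(\langle a+b\rangle\langle-a-b\rangle\bigr)\ \sim_t\ \ell_a+\ell_b-\ell_{a+b}.$$
The series $D(a,b)$ has bounded norm and degree, and all its monomials are balanced. Since $2^{-j}\|\ell_{2^jg}\|\to0$, telescoping gives
$$\ell_g\sim_tz_g:=\sum_{j\ge0}2^{-j-1}D(2^jg,2^jg).$$
Here $\|z_g\|$ is bounded and $\|z_g\|_*=O((1+|g|)^{1/2})$. For moderate $|g|$, every monomial of every $z_g^{[r]}$ is either $1$ or a single cluster of moderate width.

Put $g_0=x$. Let $P$ be the Taylor polynomial of degree $t$ of $e^{-\lambda_0}\prod_{i=1}^m(e^{\lambda_i}-1)$. With $z=(z_{g_0},\dots,z_{g_m})$,
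$$f\sim_t\langle x\rangle P(z).\tag{6}$$

*Exact case.* Each term of (6) is a product of at most $t+1$ factors. Applying (4) to each term gives a tame series of bounded norm, with sum $x$ and degree at most $3t+1$.

*Approximate case.* Split $z_g=z_g^<+z_g^>$, where $z_g^<$ contains the terms with $j<J$. There are fixed polynomials $P_i$ such that
$$P(z)=P(z^<)+\sum_{i=0}^m z_{g_i}^>\,P_i(z,z^<).$$
Telescoping $D(a,1)$ over $|g|$ consecutive values of $a$ gives $z_g\sim_t\ell_g\sim_tg\ell_1+e_g$. The series $e_g$ has balanced monomials, bounded degree, and norm and height $O(|g|)$.

Substitute this expression for the arguments $z$ of $P_i$, and discard the powers of $y_1$ above the $t$-th that come from $\ell_1$. Then $\langle x\rangle P_i(z,z^<)\sim_tQ_i$, where $Q_i$ has all its sums in $\{x,\dots,x+t\}$. The norm of $Q_i$ has a moderate bound independent of $J$, and its height is at most a moderate multiple of $2^J$. We obtain
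$$f\sim_t\langle x\rangle P(z^<)+\sum_{i=0}^mz^>_{g_i}Q_i.$$

Apply $R_t$ to the first term. The result has degree at most $2t+1$, and its norm is bounded independently of $J$ and the $g_i$. Apply (4), with two factors, to each remaining term. The result has degree at most $2t+2$ and norm at most a moderate multiple of $2^{-J}$. A moderate value of $2^J$ makes that norm at most $1$. Every resulting monomial consists of a core of moderate height and at most one cluster, so the total is tame. $\blacksquare$

### B.4 Nearly private families

**Lemma 9.** *Let $\beta\ge0$ be a family of moderate height and norm, and let $1/\tau$ be moderate. There is a family $\nu\ge\beta$ of moderate height and norm such that $\|T(\nu_x-\nu_0)\|\le\tau$ for every $x$.*

*Proof.* We work with measures on $\mathbb Z^n$ and write $*$ for convolution. Let $\Gamma$ be a large moderate integer, and let $\kappa$ be uniform on the set $Q$ of integer vectors with sum $0$ and height at most $\Gamma$. This set has $\Theta(\Gamma^{n-1})$ elements.

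If $a\in Q$, then every zero-sum integer vector $a'$ with $\|a'-a/2\|_\infty\le\Gamma/2$ satisfies $a'\in Q$ and $a-a'\in Q$. There are $\Theta(\Gamma^{n-1})$ such vectors. Hence $\kappa*\kappa\ge\gamma\kappa$ for some $\gamma>0$ depending only on $n$.

With $e_1,\dots,e_n$ the unit vectors, put
$$\theta_x=\sum_{s=x}^{x+k}\sum_{i=1}^n\delta_{se_i},\qquad\rho_x=\kappa*\theta_x.$$
These measures are permutation-invariant. Any set of $t$ coordinates omits some coordinate $j$, so it cannot distinguish a shift by $se_i$ from a shift by $s(e_i-e_j)$. The latter moves only $O(M\Gamma^{n-2})$ points out of $Q$. Therefore $\|T(\rho_x-\rho_0)\|=O(M/\Gamma)$.

Lemma 8 supplies tame series $\sigma_x\sim_t\rho_0-\rho_x$ of norm $O(M/\Gamma)$. View them as permutation-invariant measures. The $t$-dimensional marginals of $\rho_x+\sigma_x$ are then independent of $x$.

Let $\alpha$ be the image of $\gamma^{-1}\sum_x|\sigma_x|$ under the map $a\mapsto a-(\sum a_i)e_1$. It is supported on zero-sum vectors, and $|\sigma_x|\le\gamma\,\alpha*\theta_x$. Its norm is $O(M^2/\Gamma)$, which we make at most $1/2$. Put $\zeta=\sum_{m\ge0}\alpha^{*m}$. Then
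$$\nu'_x:=\zeta*\kappa*(\rho_x+\sigma_x)\ \ge\ \gamma\,\zeta*(\delta_0-\alpha)*\rho_x=\gamma\rho_x.$$
The measures $\nu'_x$ have admissible sums, and their $t$-dimensional marginals are independent of $x$.

The weight in $\|\cdot\|_*$ is subadditive on $\mathbb Z^n$, so $\|\alpha^{*m}\|_*\le m2^{1-m}\|\alpha\|_*$ for $m\ge1$. It follows that $\|\nu'\|_*$ is moderate.

Take $\Gamma$ to exceed the height of $\beta$ by at least $M+k$. Then $\rho_x$ gives mass at least $1/|Q|$ to every point of the support of $\beta_x$, so a moderate multiple $\nu''$ of $\nu'$ dominates $\beta$. Deleting the points of height above $H$ removes mass at most $\|\nu''\|_*H^{-1/2}$. A sufficiently large moderate $H$ gives the required $\nu$. $\blacksquare$

### B.5 Removing the negative probabilities

We prove Proposition 6 by induction on $t$, with $k$ fixed. Assume that $\mu^{(0)},\dots,\mu^{(t-1)}$ have been constructed. Put $\mu=\mu^{(t-1)}$, and put $\mu^{(r)}=\mu^{(0)}$ for $r<0$.

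**Lemma 10.** *There is a bounded constant $C_0$, independent of widths, such that every tame family $\beta\ge0$ satisfies*
$$\beta\le C_0\|\beta\|\,\mu+\pi$$
*for some tame private family $\pi$.*

*Proof.* Call a nonnegative family *controlled* if it is at most a bounded multiple of $\mu$ plus a private family.

*Step 1.* Let $v_1,\dots,v_m$, with $m\ge1$, be clusters of total degree $d\le n-1$. Put
$$r=t-\sum_i\lceil(\deg v_i)/2\rceil\le t-1.$$
We show by induction on $d$ that $v_1\cdots v_m\,\mu^{(r)}$ is controlled.

Consider $\pi=K_{v_1}\cdots K_{v_m}\,\mu^{(r)}$. If $r\ge1$, its degree is at most $2(t-r)+n_r\le n$, by (2). If $r\le0$, its degree is at most $d+1\le n$. By Lemma 7, $\pi_x-\pi_0$ has order at least $(t-r)+\max(r,0)+1\ge t+1$. So $\pi$ is a private family.

Expand
$$\prod_iK_{v_i}=\prod_i(v_i+\bar v_i)-E.\tag{7}$$
Here $E$ is a signed sum of a bounded number of products $v_1'\cdots v_m'$ of balanced monomials, with $\deg v_i'\le\deg v_i$ for all $i$ and strict inequality for some $i$. Thus
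$$v_1\cdots v_m\,\mu^{(r)}\le\pi+|E|\,\mu^{(r)}.$$
For a product in $E$ that equals $1$, use $\mu^{(r)}\le\mu$. For any other product, discard the factors equal to $1$. What remains has smaller total degree and an index $r'\ge r$, so $\mu^{(r)}\le\mu^{(r')}$ and the induction hypothesis applies.

*Step 2.* Let $c=u\,v_1\cdots v_m$ have degree at most $n$ and sum $s$ admissible for $x$. Regard $c$ as a family that is zero at every other secret. We show that $c$ is controlled, by induction on the total degree $d$ of its clusters.

Pad $u$ with zeros to $n-d$ symbols. Apply (3), with this $s$ and with $h=\lfloor(n-d)/2\rfloor$, to obtain $u-u'$; if $h=0$, then $u'=0$. The series $\pi=(u-u')\prod_iK_{v_i}$ has sum $s$, degree at most $n$, and order at least
$$\lfloor(n-d)/2\rfloor+\lceil d/2\rceil\ge\lfloor n/2\rfloor\ge t+1.$$
Placed at $x$, with zero at every other secret, it is therefore a private family. By (7),
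$$c\le\pi+u\,|E|+|u'|\prod_i|K_{v_i}|.$$
The monomials of $u|E|$ have clusters of smaller total degree, and $E=0$ if $m=0$. Each monomial of the last term is $\langle s\rangle$ times a product of clusters of total degree at most $n-1$. (The balanced remainder of a monomial of $u'$ counts as a cluster with $j_i=0$.) Since $\langle s\rangle\le\mu^{(0)}_x$, such a monomial is controlled by Step 1, or directly if it has no clusters.

*Step 3.* The two inductions take a bounded number of steps. Each step replaces entries of one cluster by bounded integer combinations of the entries of that cluster, or does the same to the core together with $s$, or multiplies by one of the tame families $\mu^{(r)}$.

Thus, if $c$ has moderate width, then $c\le C_0\mu+\pi_c$, where $\pi_c$ is private and has moderate width, and $\|\pi_c\|_*$ is at most a moderate multiple of $(1+\operatorname{ht}c)^{1/2}$. Summing over the monomials of $\beta$, weighted by their coefficients, proves the lemma. $\blacksquare$

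*Proof of Proposition 6.* Write $f\preceq f'$ if $f\le f'+\pi$ for a tame private family $\pi$. This relation is transitive and respects sums and bounded positive multiples.

Split $\mu=\beta+\beta'$, where $\beta$ contains the monomials up to a moderate height chosen so that $C_0\|\beta'\|\le1/2$. Lemma 10 gives $\beta'\preceq\mu/2$, and hence $\mu\preceq2\beta$.

Lemma 9 gives a nearly private family $\nu\ge4\beta$. Lemma 8, applied to each $\nu_0-\nu_x$, gives a tame family $\sigma$ such that $\nu+\sigma$ is private. A suitable moderate choice of $1/\tau$ ensures $C_0\|\sigma\|\le1$. Since $\nu\le|\sigma|+(\nu+\sigma)$, another use of Lemma 10 gives
$$2\mu\preceq4\beta\le\nu\preceq|\sigma|\preceq\mu.$$
Thus $\mu\le\pi$ for some tame private family $\pi$. Take $\mu^{(t)}=\pi$. $\blacksquare$

### B.6 Completion of the proof

Take $M=2^{b+t}$, with $k=t$ for part (a) and $k=0$ for part (b). The nonnegative series $\mu^{(t)}_x$ all have the same total mass, which is at least $1$. Normalize them to probability distributions.

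To share a number in $[-1,1]$, multiply it by $M$ and round to the nearest integer $x$. Draw a monomial from $\mu^{(t)}_x$, pad it with zeros, order it at random, and divide by $M$. Any further parties receive $0$. The error is at most $(t+1)/M\le2^{-b}$ in part (a) and is zero in part (b).

By Subsection B.1, any $t$ shares are independent of the secret. The width is moderate, so every significand fits in $p$ bits when $p\ge Cb$ and $C$ is large. This proves the theorem for $\Omega=\infty$.

For finite $\Omega$, replace any vector that overflows by $(x/M,0,\dots,0)$. By Markov's inequality, this happens with probability at most $\|\mu^{(t)}\|_*\Omega^{-1/2}$. Since $\Omega\ge2^{Cb}$, that probability is at most $q=\Omega^{-5/12}$ when $C$ is large.

Let $Z$ equal $x$ when a replacement occurs, and a blank symbol otherwise. A coalition's view is a function of $Z$ and its original view, and the latter is independent of the secret. The leakage is therefore at most
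$$H(Z)\le q\log_2(e/q)+q\log_2(2M+1)\le\Omega^{-1/3},$$
again when $C$ is large. $\blacksquare$

## Appendix C. Proof of Theorem 3

Suppose that a coalition's views under two secrets are at total variation distance $\Delta$. Pinsker's inequality [10] states that relative entropy, in nats, is at least twice the squared total variation distance. Applying it with the uniform prior on the two secrets gives
$$\text{leakage}\ge\Delta^2/2.\tag{8}$$

The expected sums of the shares of $3/4$ and of $-3/4$ differ by at least $1$. So the expectations of some party's share differ by at least $1/n$, whence $2\Omega\Delta\ge1/n$. The first bound follows from (8). For the second bound we use a lemma.

**Lemma 11.** *Suppose that floating-point numbers $a_1,\dots,a_n$, with $n\ge2$ and $|a_1|\le\dots\le|a_n|$, have a sum $s$ with $1/2\le|s|\le1$. Then $|a_1|<2^{p+1}$, and either $a_1=s$ or $|a_2|<2^{2p+2}$.*

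*Proof.* If $|a_1|\ge2^{p+1}$, then (1) makes $s$ an even integer, which is impossible. If $|a_2|\ge2^{2p+2}$, then $s-a_1$ is a multiple of $2^{p+2}$ of magnitude less than $2^{p+2}$, so it is zero. $\blacksquare$

If $n\le3$, pad with zeros so that $n=3$. By the lemma, either $a_1=s$ and $a_2=-a_3$, or all three shares have magnitude below $L=2^{2p+3}$. In both cases, clipping each share to $[-L,L]$ preserves the sum. Each party can clip its own share, so clipping cannot increase the leakage. The first bound, with $L$ in place of $\Omega$, now gives leakage at least $1/(72L^2)\ge2^{-13}\varepsilon^4$. $\blacksquare$

## Appendix D. Proof of Theorem 4

We may assume that $\Omega=\infty$. By padding with zeros, we may also assume that $n=2t+1$ in part (a) and $n=3t$ in part (b).

### D.1 Approximate sums

Use the secrets $\pm3/4$, so that $s=\sum A_j$ lies in $\pm[1/2,1]$. Let $\delta\in(0,1)$ be small and let $K$ be a large integer, both depending only on $t$. Let $\lambda$ be the least power of two that is at least $2\pi\cdot2^{3p+3}/\delta$.

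The intervals $(\delta L/(2\pi),\,2^pL)$, for $L=\lambda,\lambda^2,\dots,\lambda^K$, are disjoint. Hence we can choose $L$ so that, under each of the two secrets, the probability that some $|A_j|$ lies in its interval is at most $2n/K$. Call that event *bad*.

Put $\omega=2\pi/L$ and $z_j=e^{i\omega A_j}$. Outside the bad event, $|1-z_j|\le\delta$ for all $j$, because (1) gives $z_j=1$ for the large shares. Since $\omega\le\delta2^{-3p-3}$, Lemma 11 shows that on every outcome there are distinct indices $j,j'$ with
$$|1-z_j|\,|1-z_{j'}|\le2\omega.\tag{9}$$

Define
$$G=\sum_{|S|\le t}(-1)^{|S|}\prod_{j\in S}z_j.$$
This has $4^t$ terms, each of modulus $1$ and each depending on at most $t$ shares. Its value when all $z_j=1$ is $G_0=(-1)^t\binom{2t}t$. Pairing each subset with its complement, and using $n=2t+1$, gives
$$\prod_j(1-z_j)=G-e^{i\omega s}\,\overline G.$$
Consequently, $Y=2\operatorname{Im}G/(\omega G_0)$ satisfies
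$$i\omega G_0Y=(e^{i\omega s}-1)\,\overline G+\prod_j(1-z_j).\tag{10}$$

By (9) and (10), $|Y|\le2\cdot4^t$ always. Outside the bad event,
$$|G-G_0|\le t4^t\delta,\qquad|e^{i\omega s}-1-i\omega s|\le\omega\delta,\qquad\Bigl|\prod_j(1-z_j)\Bigr|\le4^t\omega\delta,$$
where the last bound uses (9) and a third factor. For small $\delta$, (10) then gives $|Y-s|\le1/8$.

For large $K$, the expectation of $Y$ is therefore at least $1/4$ under the secret $3/4$ and at most $-1/4$ under the secret $-3/4$. The two expectations of $\operatorname{Im}G$ differ by at least $\omega/4$. So some set of at most $t$ parties has views at total variation distance at least $\omega/(8\cdot4^t)$. Since $\omega\ge\lambda^{-K}$, (8) proves part (a).

### D.2 Exact sums

Rescale by a power of two so that the secrets are $1,2,\dots,t+1$. Let $\lambda$ be the least power of two that is at least $4(n+1)2^p$. For $1\le r\le t$, put
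$$L_r=\lambda^{3r},\qquad S_r=\sum_jA_j\,\mathbf 1\{|A_j|<L_r\}.$$
We claim that, on every outcome for the secret $x$, at least one $S_r$ equals $x$.

Some share has magnitude below $\lambda^2$, since otherwise (1) would make $x$ a multiple of $2^{-p}\lambda^2>t+1$. The $t$ disjoint windows $[L_r/\lambda,\,\lambda^2L_r)$ therefore contain the magnitudes of at most $3t-1$ shares. Choose a window containing at most two, and write $L=L_r$.

Let $y$ be $x$ minus the sum of the shares below the window. Then
$$|y|\le(n+1)L/\lambda<2^{-p}L.$$
Suppose that $x-S_r\ne0$. This number is the sum of the shares of magnitude at least $L$, which has two consequences.

First, (1) gives $|x-S_r|\ge2^{-p}L>|y|$. So some share $a$ satisfies $L/\lambda\le|a|<L$.

Second, $|x-S_r|\le(n+1)L<2^{-p}\lambda L$, whereas shares of magnitude at least $\lambda L$ are multiples of $2^{-p}\lambda L$. So some share $a'$ satisfies $L\le|a'|<\lambda L$.

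These are the only two shares in the window. The shares above the window sum to $y-a-a'$, which has magnitude below $3\lambda L$ and is a multiple of $2^{-p}\lambda^2L$. It is therefore zero, so $|a+a'|=|y|<2^{-p}L$. But the largest floating-point number below $L$ is $(1-2^{-p})L$, so $|a+a'|\ge2^{-p}L$. This contradiction proves the claim.

Now let $Q(\xi)=\prod_{r=1}^t(\xi-S_r)$, and write $\mathbf E_x$ for expectation under the secret $x$. The claim gives $\mathbf E_xQ(x)=0$. Since $Q$ is monic of degree $t$, its $t$-th finite difference is $t!$, and so
$$t!=\sum_{x=1}^{t+1}(-1)^{t+1-x}\binom t{x-1}\bigl(\mathbf E_1Q(x)-\mathbf E_xQ(x)\bigr).$$
Each $Q(x)$ expands into $(n+1)^t$ terms. Every term depends on at most $t$ shares and has magnitude at most $\lambda^{3t^2}$. Let $\Delta$ be the largest total variation distance between the views of at most $t$ parties under two of the secrets. Then
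$$t!\le2^{t+1}(n+1)^t\lambda^{3t^2}\Delta.$$
Together with (8), this proves part (b). $\blacksquare$
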